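\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}\nolimits}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Solvability of Multi-Matrix Models is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-matrix model with a polynomial potential is called solvable when its planar resolvent is an algebraic function. We prove that no algorithm can recognise the solvable models. We work at weak coupling, where the planar limit is defined by a convergent sum over graphs. From any computer program we construct a real two-matrix potential with rational couplings, quadratic in one of the matrices, whose resolvent obeys a quadratic equation if the program halts and no algebraic differential equation otherwise. Undecidability persists within a single one-parameter family of two-matrix models, at algebraic values of the parameter. For three matrices solvability is $\Sigma_2$-complete, so every correct procedure for certifying it, including elimination from the loop equations, fails on some solvable model. When the number of matrices is unrestricted, solvability at generic small couplings is also undecidable, even for families containing an open set of convergent Hermitian integrals.
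\end{abstract}

\noindent\textbf{Keywords:} matrix model, loop equations, spectral curve, undecidability

\section{Overview}

The planar limit of a multi-matrix integral counts planar graphs that carry a statistical system. In a number of important cases the generating function is algebraic. These include the two-matrix model with bilinear coupling \cite{Eynard}, the general cubic two-matrix model \cite{COT}, and the cubic Potts model with $q=2+2\cos\pi\nu\in(0,4)$ states, $\nu$ rational \cite{EB,BBM}. Each of these was solved by an argument adapted to the model.

We consider integrals
\begin{equation}\label{Z}
Z=\int\prod_i\rmd X_i\;e^{-N\Tr V(X_0,X_1,\ldots)}
\end{equation}
over Hermitian $N\times N$ matrices, with $V$ a polynomial. Following Kulanthaivelu \cite{K}, we call the model \emph{solvable} if the planar resolvent $W(z)$ of a distinguished matrix is algebraic in $z$. That work gives a systematic procedure which generates loop equations level by level and eliminates the auxiliary unknowns, and uses it to find several new spectral curves. It observes that there is no straightforward way of telling in advance whether a model can be solved, and asks for a general principle that governs solvability.

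We show that no such principle can be effective. Our results concern weakly coupled potentials, in the sense of Section~2, and are as follows.
\begin{enumerate}
\item Solvability is undecidable for real two-matrix potentials with rational couplings that are quadratic in one matrix. The degree of the spectral curve, when there is one, has no computable bound (Theorem~\ref{thm:two}).
\item There is one fixed family of two-matrix potentials, with a single coupling $\lambda$, for which solvability at $\lambda=2\cos(\pi/2^n)$ is undecidable as a function of $n$ (Theorem~\ref{thm:family}).
\item For three matrices we find the exact logical complexity of the problem: it is $\Sigma_2$-complete, and so strictly harder than the halting problem. The solvable models cannot even be listed by an algorithm (Theorem~\ref{thm:three}).
\item With an unrestricted number of matrices, it is undecidable whether a family is solvable for all small couplings or for almost none. This holds when every monomial has an independent coupling. It also holds for self-adjoint families in which \eqref{Z} converges on an open set of couplings (Theorem~\ref{thm:generic}).
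\end{enumerate}
In the first three results the unsolvable resolvents that we construct are \emph{hypertranscendental}, meaning that they satisfy no algebraic differential equation in $z$. The problem therefore stays undecidable if elliptic, theta-function or Painlev\'e solutions are accepted as well.

A potential that is quadratic in one of two matrices reduces to a gas of eigenvalues with a two-body interaction, as in the $O(n)$ model and its generalisations \cite{Kostov,BEO}. The main idea is to choose this interaction so that it couples the Chebyshev mode $aj$ of the eigenvalue density to the mode $bj$, for all $j$. The loop equations then act on mode numbers by multiplication by fractions, which is how Minsky and Conway represent a counter machine \cite{Minsky,Conway}. There are two obstacles. Interactions generated by bosonic matrices cannot directly test that a counter is empty, and the equations cease to be linear once the edges of the cut move. We remove both by running two copies of the machine with opposite signs. The use of two copies in place of a zero test resembles a device of Jan\v{c}ar for Petri nets \cite{Jancar}.

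Undecidability is known for the spectral gap of spin systems \cite{CPW} and for supersymmetry breaking \cite{Tachikawa}, and a halting-dependent mass term in a large $N$ theory is considered in \cite{Mir}. Closer to our subject, \cite{Holant} reduces the word problem for groups to the question of whether a class of planar networks can be evaluated in polynomial time or is $\#\mathrm P$-hard. That question concerns individual graphs rather than their generating function; the word problem is also the starting point of our Section~6. We know of no earlier result on the decidability of solvability.

Section~2 fixes the planar solution and recalls counter machines. In Section~3 we attach a two-matrix model to any machine and compute its resolvent. Sections~4 and~5 apply this to two- and three-matrix models, and Section~6 treats generic couplings. The appendices contain a lemma on lacunary series and the large $N$ limit of the convergent integrals.

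\section{Preliminaries}

\subsection{The planar solution}

Write $V=\frac12\sum_iX_i^2+\sum_vg_v\,v$, where $v$ runs over finitely many words and $|v|$ denotes length. We call $V$ \emph{weakly coupled} if
\begin{equation}\label{weak}
\sum_v|v|\,|g_v|\,16^{|v|}<1 .
\end{equation}
We call it \emph{real} if the $g_v$ are real and $\Tr V$ is unchanged when all words are reversed. Let $p[w]$ be the planar value of $\frac1N\langle\Tr w\rangle$, extended linearly in $w$. The planar loop equations are $p[1]=1$ and
\begin{equation}\label{loop}
p[X_iw]=\sum_{w=w_1X_iw_2}p[w_1]\,p[w_2]-\sum_vg_v\sum_{v=v_1X_iv_2}p[v_2v_1w].
\end{equation}
The next lemma is an effective form of a result of Guionnet and Maurel-Segala \cite{GMS}.

\begin{lemma}\label{lem:planar}
For weakly coupled $V$, equations \eqref{loop} have exactly one solution with $|p[w]|\le8^{|w|}$. It is analytic in the couplings, equals the sum over planar graphs, and can be computed to any precision when the couplings are rational. If $R\ge8$ and \eqref{weak} holds with $2R$ in place of $16$, it is the only solution with $|p[w]|\le R^{|w|}$.
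\end{lemma}

\begin{proof}
Read \eqref{loop} as a fixed point equation $p=\Psi(p)$. Let $p,p'$ be bounded by $R^{|w|}$ and put $\Delta=\sup_w(2R)^{-|w|}|p[w]-p'[w]|$. For $|w|=n$ the two right hand sides differ by at most
\[
2\Delta\sum_{j=0}^{n-1}R^j(2R)^{n-1-j}+\Delta(2R)^{n-1}\le5\Delta(2R)^{n-1}.
\]
Thus $\Psi$ contracts distances by $5/(4R^2)$, which gives both uniqueness statements.

Let $c_n$ be the Catalan numbers, so that $c_n\le c_{n+1}\le4c_n$. If $|p[w]|\le2^{|w|}c_{|w|}$ for all $w$, the right hand side of \eqref{loop} is at most $2^{n-1}c_n+2^nc_n/16\le2^{n+1}c_{n+1}$. Hence $\Psi$ preserves this complete set, on which $|p[w]|\le8^{|w|}$. Start from $p[w]=0$ for $w\ne1$. The iterates are polynomials in the couplings and converge uniformly at a known rate. This gives existence, analyticity and computability. Finally, \eqref{loop} has only one solution in formal power series, by induction on the order and on $|w|$, and the sum over planar graphs is such a solution.
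\end{proof}

In particular $p$ is cyclic. The resolvent of a matrix $X$ is $W(z)=\sum_{n\ge0}p[X^n]z^{-n-1}$. Outside Section~6 we do not require \eqref{Z} to converge, as is customary for cubic potentials. For self-adjoint $V$ and sufficiently small couplings, $p$ is the large $N$ limit of \eqref{Z} with a cut-off on the norms of the matrices \cite{GMS}.

\subsection{Counter machines}

A counter machine has a finite set $\mathcal Q$ of states and finitely many counters, each labelled by a prime $r$. A \emph{configuration} is a pair $\gamma=(q,k)$, where $q\in\mathcal Q$ and $k=\prod_rr^{n_r}$ records the counter values $n_r\ge0$. Each state $q$ carries one instruction:
\begin{itemize}
\item \emph{increment}: pass from $(q,k)$ to $(q',rk)$;
\item \emph{test}: pass to $(q',k/r)$ if $r\mid k$, and to $(q'',k)$ otherwise;
\item \emph{halt}.
\end{itemize}
Every program can be effectively translated into such a machine \cite{Minsky}. For Theorem~\ref{thm:family} only, we allow a further instruction that depends on a parameter $\lambda=2\cos\theta$:
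\begin{itemize}
\item \emph{gate}: halt if $\cos k\theta=-1$, and pass to $(q',k)$ otherwise.
\end{itemize}

A configuration has at most one successor and at most $2|\mathcal Q|$ predecessors. Join each configuration to its successor by an undirected edge, and let $\mathcal C(\gamma_0)$ be the connected component of $\gamma_0$. If the run from $\gamma_0$ halts at $\gamma_1$, then $\mathcal C(\gamma_0)$ is the set of configurations whose run halts at $\gamma_1$, because this property is shared by the two ends of any edge.

We \emph{clock} a machine by inserting, after every step, an increment of a new counter. A run that ends with clock value $n$ then has at most $2n+1$ steps, while an infinite run visits infinitely many configurations. For a clocked machine we therefore have
\begin{equation}\label{clock}
\mathcal C(\gamma_0)\text{ is finite}\iff\text{the run from }\gamma_0\text{ halts}.
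\end{equation}

\section{General construction}

We use real two-matrix potentials of the form
\begin{equation}\label{V2}
V(X,Y)=U(X)+\frac12\sum_{i,j}K_{ij}X^iYX^jY,
\end{equation}
where $K(x,y)=\sum K_{ij}x^iy^j$ is a symmetric polynomial. The distinguished matrix is $X$.

\subsection{Linearising the loop equations}

We first eliminate $Y$.

\begin{lemma}\label{lem:closed}
Let \eqref{V2} be weakly coupled. Then $\mu(f)=p[f(X)]$ is the only linear functional with $\mu(1)=1$ and $|\mu(x^n)|\le8^n$ such that, for all polynomials $f$,
\begin{equation}\label{closed}
\mu\otimes\mu\left(\frac{f(x)-f(y)}{x-y}\right)=\mu\otimes\mu\left(f(x)\Big(U'(x)+\frac{\partial_xK(x,y)}{K(x,y)}\Big)\right).
\end{equation}
\end{lemma}

\begin{proof}
We work in the Banach algebra of power series with norm $\|f\|=\sum|f_{ij}|16^{i+j}$. By \eqref{weak}, each of $U'-x$, $K-1$ and $\partial_xK$ has norm at most $1/16$. So $K$ is invertible, and $B=U'-x+\partial_xK/K$ has $\|B\|\le1$.

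Define a continuous symmetric functional by $\Lambda(x^iy^j)=p[X^iYX^jY]$. The loop equations for $Y$ with $w=X^iYX^j$ say that $\Lambda(Kf)=\mu\otimes\mu(f)$. Hence $\Lambda(f)=\mu\otimes\mu(f/K)$. The loop equation for $X$ with $w=f(X)$ equates the left hand side of \eqref{closed} with $\mu(fU')+\Lambda(f(x)\partial_xK)$. This proves \eqref{closed}.

For the moments $\mu_n=\mu(x^n)$ it reads $\mu_{n+1}=\sum_{i+j=n-1}\mu_i\mu_j-\mu\otimes\mu(x^nB)$. For two solutions, $\Delta=\sup_n16^{-n}|\mu_n-\mu_n'|$ therefore obeys $\Delta\le(\frac4{256}+\frac2{16})\Delta$, and so vanishes.
\end{proof}

Define Chebyshev polynomials by $T_m(\zeta+\zeta^{-1})=\zeta^m+\zeta^{-m}$. For positive integers $a,b$ and $|e|<1$ put
\[
Q_{a,b,e}(x,y)=(1-e^2)^2-e(1+e^2)\,T_a(x)T_b(y)+e^2\big(T_a(x)^2+T_b(y)^2\big).
\]
With $x=\zeta+\zeta^{-1}$ and $y=\omega+\omega^{-1}$, this is the product of the four factors $1-e\,\zeta^{\pm a}\omega^{\pm b}$. For $x,y\in[-2,2]$ we thus have
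\begin{equation}\label{logQ}
\log Q_{a,b,e}(x,y)=-\sum_{j\ge1}\frac{e^j}{j}\,T_{aj}(x)\,T_{bj}(y).
\end{equation}
Given a finite list of quadruples $(a,b,e,n)$ with $n$ a positive integer, and finitely many numbers $h_m$, we set
\begin{equation}\label{UK}
U(x)=\frac{x^2}2-\sum_m\frac{h_m}mT_m(x),\qquad K(x,y)=\prod_{(a,b,e,n)}\big(Q_{a,b,e}(x,y)\,Q_{a,b,e}(y,x)\big)^n .
\end{equation}
From now on $z=\zeta+\zeta^{-1}$, with $|\zeta|<1$ on the physical sheet.

\begin{lemma}\label{lem:linear}
Let \eqref{V2}, with $U$ and $K$ as in \eqref{UK}, be weakly coupled. Suppose that a real, exponentially decaying sequence $(t_m)_{m\ge1}$ satisfies the linear system
\begin{equation}\label{linear}
t_m=-\delta_{m,2}+h_m+m\sum_{(a,b,e,n)}n\sum_{j\ge1}\frac{e^j}j\big(\delta_{m,aj}\,t_{bj}+\delta_{m,bj}\,t_{aj}\big).
\end{equation}
Suppose also that $\rho(\vartheta)=1+\sum_mt_m\cos m\vartheta$ is non-negative and vanishes at $\vartheta=0,\pi$. Then $X$ is distributed as $2\cos\vartheta$ under the measure $\rho(\vartheta)\rmd\vartheta/\pi$ on $[0,\pi]$, and
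\begin{equation}\label{Wt}
W(z)=\frac{1+\sum_mt_m\zeta^m}{\zeta^{-1}-\zeta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be the stated probability measure on $[-2,2]$. Then $\mu(T_m)=t_m$, and its Stieltjes transform is the right hand side of \eqref{Wt}, which we denote by $\mathcal W(\zeta)$. By \eqref{logQ} and \eqref{linear},
\[
U_{\rm eff}(x):=U(x)+\int\log K(x,y)\,\rmd\mu(y)=1-\sum_m\frac{t_m}mT_m(x).
\]
Since $T_m'(z)=m(\zeta^{-m}-\zeta^m)/(\zeta^{-1}-\zeta)$, this gives $U_{\rm eff}'(z)=\mathcal W(\zeta)+\mathcal W(1/\zeta)$. Therefore
\begin{equation}\label{quad}
\mathcal W(\zeta)^2-U_{\rm eff}'(z)\,\mathcal W(\zeta)=-\mathcal W(\zeta)\,\mathcal W(1/\zeta).
\end{equation}
The conditions $\rho(0)=\rho(\pi)=0$ remove the poles of $\mathcal W$ at $\zeta=\pm1$. The right hand side of \eqref{quad} is then analytic near the unit circle and invariant under $\zeta\to1/\zeta$, so it is analytic in $z$ near $[-2,2]$. Multiplying \eqref{quad} by $f(z)$ and integrating around this interval gives \eqref{closed}. Lemma~\ref{lem:closed} now identifies $\mu$ with the planar distribution of $X$.
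\end{proof}

\subsection{Encoding a machine}

Take a counter machine and a configuration $\gamma_0=(q_0,k_0)$. Choose $2|\mathcal Q|$ distinct odd primes that do not label counters, two for each state. For each state $q$, let the \emph{labels} $\ell_q^+,\ell_q^-$ be either its two primes or the doubles of its two primes. We use the doubles only in Section~5. The integers $\ell_q^\pm k$, for $(q,k)$ a configuration, are pairwise distinct and different from $2$.

\begin{proposition}\label{prop:main}
From these data one can compute a real potential \eqref{V2}, with coefficients in $\mathbb Q[\eps,\lambda]$ and Gaussian at $\eps=0$, and a rational $\eps_0>0$ with the following property. For $0<\eps\le\eps_0$ and $\lambda\in[-2,2]$ the potential is weakly coupled, $X$ has a positive density on $(-2,2)$, and
\begin{equation}\label{Wmain}
W(z)=\zeta+\frac1{\zeta^{-1}-\zeta}\sum_{(q,k)\in\mathcal C(\gamma_0)}u(q,k)\left(\zeta^{\ell_q^+k}-\zeta^{\ell_q^-k}\right),\qquad u(q,k)>0 .
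\end{equation}
If $\mathcal C(\gamma_0)$ is finite then $W$ is quadratic over $\mathbb C(z)$. Otherwise $W$ is hypertranscendental. The parameter $\lambda$ is absent when the machine has no gates.
\end{proposition}

\begin{proof}
\emph{Signed rules.} We replace each instruction by the rules in Table~\ref{tab}. A rule from $q$ to $\tilde q$ with data $(\alpha,\beta,\nu,e)$ links $(q,\alpha j)$ to $(\tilde q,\beta j)$ with weight $\nu e^j/j$, for every product $j$ of counter primes. Let $c(\gamma,\gamma')$ be the total weight of the links from $\gamma$ to $\gamma'$.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lccccc@{}}
\toprule
Instruction at $q$ & $\tilde q$ & $\alpha$ & $\beta$ & $\nu$ & $e$\\
\midrule
increment & $q'$ & $1$ & $r$ & $1$ & $\eps$\\
\midrule
test & $q'$ & $r$ & $1$ & $1$ & $\eps^r$\\
 & $q''$ & $1$ & $1$ & $r$ & $\eps$\\
 & $q''$ & $r$ & $r$ & $-1$ & $\eps^r$\\
\midrule
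gate & $q'$ & $1$ & $1$ & $2$ & $\eps$\\
 & $q'$ & $1$ & $1$ & $1$ & $\eps\exp(i\theta)$\\
 & $q'$ & $1$ & $1$ & $1$ & $\eps\exp(-i\theta)$\\
\bottomrule
\end{tabular}
\caption{The rules representing each instruction. A halting state has none.}\label{tab}
\end{table}

For $\gamma=(q,k)$ these weights are $\eps^k/k$ times the following numbers: $1$ for an increment; $r\,\mathbf 1_{r\mid k}$ and $r-r\,\mathbf 1_{r\mid k}$ for the two branches of a test; and $2+2\cos k\theta$ for a gate. Hence $c(\gamma,\gamma')$ is positive when $\gamma'$ is the successor of $\gamma$, and zero otherwise.

\emph{The potential.} A negative $\nu$ cannot serve as an exponent in \eqref{UK}. Let $\Pi$ be the square of the product of all labels. For each rule and each pair of signs $s,\tilde s$ we instead take the quadruple
\begin{equation}\label{factors}
a=\ell_q^s\alpha,\qquad b=\ell_{\tilde q}^{\tilde s}\beta,\qquad e,\qquad n_{s\tilde s}=\Pi\left(|\nu|+\frac{s\tilde s\,\nu}{\ell_q^s\,\ell_{\tilde q}^{\tilde s}}\right).
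\end{equation}
Every $n_{s\tilde s}$ is a positive integer. We put $h_m=\pm\eps$ for $m=\ell_{q_0}^\pm k_0$, and $h_m=0$ otherwise. The two complex rules of a gate have equal exponents, so the coefficients of $V$ lie in $\mathbb Q[\eps,\lambda]$. At $\eps=0$ we have $V=\frac12(X^2+Y^2)$. So \eqref{weak} holds for $\eps$ below a computable bound, uniformly in $\lambda\in[-2,2]$.

\emph{Reduction of the linear system.} We seek a solution of \eqref{linear} with
\begin{equation}\label{ansatz}
t_2=-1,\qquad t_{\ell_q^sk}=s\,u(q,k),
\end{equation}
and all other $t_m$ zero. Among these modes, those divisible by $\ell_q^s\alpha$ are exactly the $\ell_q^s\alpha j$ with $j$ a product of counter primes. The factors \eqref{factors} therefore contribute nothing to the mode $2$, or to any mode outside \eqref{ansatz}. To the mode $m=\ell_q^s\alpha j$ a rule contributes
\[
m\,\frac{e^j}j\sum_{\tilde s}n_{s\tilde s}\,\tilde s\,u(\tilde q,\beta j)=s\cdot\alpha j\cdot\frac{\nu e^j}j\;d_{\tilde q}\,u(\tilde q,\beta j),\qquad d_q=\frac\Pi{\ell_q^+}+\frac\Pi{\ell_q^-},
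\]
because the term $\Pi|\nu|$ cancels between the two values of $\tilde s$. Its contribution to the mode $\ell_{\tilde q}^{\tilde s}\beta j$ is the same with the two ends exchanged. The equations for $s=+$ and $s=-$ thus agree up to an overall sign, and \eqref{linear} reduces to
\begin{equation}\label{reduced}
u=\eps\,\mathbf 1_{\gamma_0}+\mathcal Au,\qquad\mathcal A(\gamma,\gamma')=k\,\big(c(\gamma,\gamma')+c(\gamma',\gamma)\big)\,d_{q'},
\end{equation}
where $\gamma=(q,k)$ and $\gamma'=(q',k')$.

\emph{Solution.} The matrix $\mathcal A$ is non-negative, and is positive exactly on the edges of the configuration graph. Let $r_*$ be the largest counter prime. A configuration $(q,k)$ has at most $2|\mathcal Q|+1$ neighbours, each with $k'\ge k/r_*$. Its row of $\mathcal A$ therefore has sum at most $C\eps^{\max(1,k/r_*)}$, for a computable $C\ge1$ independent of $\theta$. When $C\eps\le\frac12$, the series $u=\eps\sum_{n\ge0}\mathcal A^n\mathbf 1_{\gamma_0}$ converges and solves \eqref{reduced}. It satisfies $0\le u\le2\eps$, and is positive exactly on $\mathcal C(\gamma_0)$. Substituting in \eqref{reduced} gives $u(q,k)\le2C\eps^{1+k/r_*}$ away from $\gamma_0$. So $t_m$ decays exponentially, and $\sum k^2u(q,k)\le C'\eps$ for a computable $C'$.

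\emph{The density.} For integers $m,m'$ of equal parity,
\[
|\cos m\vartheta-\cos m'\vartheta|=2\left|\sin\tfrac{m+m'}2\vartheta\,\sin\tfrac{m-m'}2\vartheta\right|\le\tfrac12|m^2-m'^2|\sin^2\vartheta .
\]
We apply this to the pairs $\ell_q^\pm k$. For $\eps$ below a computable bound it gives $\sin^2\vartheta\le\rho(\vartheta)\le3\sin^2\vartheta$. Lemma~\ref{lem:linear} now applies and yields \eqref{Wmain}.

If $\mathcal C(\gamma_0)$ is finite then $W$ is a polynomial in $\zeta$, and \eqref{quad} is a quadratic equation with coefficients in $\mathbb C[z]$. It is irreducible because $W$ has a cut. If $\mathcal C(\gamma_0)$ is infinite then $\sum t_m\zeta^m$ has infinitely many terms, and only finitely many primes divide their exponents. By Lemma~\ref{lem:gap} in Appendix~A it is hypertranscendental. Differentially algebraic functions are closed under field operations, composition and functional inversion \cite{Rubel}, so $W$ is hypertranscendental too.
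\end{proof}

For example, consider the machine with one state, which increments the counter $2$ forever, and take $\ell^+=3$, $\ell^-=5$ and $k_0=1$. The triples $(a,b,n)$ are $(3,6,250)$, $(3,10,210)$, $(5,6,210)$ and $(5,10,234)$, all with $e=\eps$. The identity $3(250-210)=-5(210-234)$ makes \eqref{ansatz} consistent. The semicircle is then perturbed in exactly the modes $3\cdot2^j$ and $5\cdot2^j$.

\section{Two-matrix models}

\subsection{Rational couplings}

\begin{theorem}\label{thm:two}
From any program one can compute a real, weakly coupled two-matrix potential \eqref{V2} with rational couplings, such that $W$ is quadratic over $\mathbb C(z)$ if the program halts, and hypertranscendental if it does not. Solvability is therefore undecidable in this class. Moreover, no computable function of the potential bounds the least degree of an equation $F(z,W)=0$ for the solvable models of the class.
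\end{theorem}

\begin{proof}
Translate the program into a clocked machine without gates, with initial configuration $\gamma_0$. The first statement follows from \eqref{clock} and Proposition~\ref{prop:main} with $\eps=\eps_0$.

Suppose that the machine halts with clock value $n$. The highest mode $m$ in \eqref{Wmain} then exceeds $2^n$. The minimal equation \eqref{quad} contains $U'_{\rm eff}$, which has degree $m-1$, so every equation for $W$ has degree at least $2^n$ in $z$. A computable bound on the degree would bound the running time, and so decide the halting problem.
\end{proof}

\subsection{A one-parameter family}

In Theorem~\ref{thm:two} the degree of the potential grows with the program. Gates allow us to fix the degree and to supply the input through one coupling.

\begin{theorem}\label{thm:family}
Let $E$ be a recursively enumerable set of positive integers. There is a real two-matrix potential $V_\lambda$ of the form \eqref{V2}, with coefficients in $\mathbb Q[\lambda]$ and weakly coupled for $\lambda\in[-2,2]$, such that
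\[
V_{2\cos(\pi/2^n)}\text{ is solvable}\iff n\in E .
\]
For $n\notin E$ the resolvent is hypertranscendental. Taking $E$ undecidable gives a single family in which solvability is undecidable.
\end{theorem}

\begin{proof}
Take a clocked machine that runs an unending enumeration of $E$. Whenever it finds an element, it loads that element into the counter $2$, passes through a gate, and resumes. It can halt only at a gate. For $\theta=\pi/2^n$ we have $\cos k\theta=-1$ exactly when $k/2^n$ is an odd integer, that is, when the counter $2$ holds $n$. So the run halts if and only if $n\in E$. Now apply \eqref{clock} and Proposition~\ref{prop:main} with $\eps=\eps_0$.
\end{proof}

As with the algebraic cases of the Potts model, the solvable points of this family lie at rational values of $\theta/\pi$. Here no algorithm can say which rational values occur.

\section{Three-matrix models}

The models of Theorem~\ref{thm:two} can at least be recognised as solvable when they are, by running the program. One might hope that in general a sufficiently long elimination would likewise find every spectral curve that exists. With three matrices this is false.

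Recall that a property of integers is $\Sigma_2$ if it has the form $\exists a\,\forall b\;P$ with $P$ decidable. It is $\Sigma_2$-\emph{complete} if, in addition, every $\Sigma_2$ property reduces to it by a computable map. A standard example is finiteness of the set enumerated by a given program \cite{Soare}.

\begin{theorem}\label{thm:three}
For real, weakly coupled three-matrix potentials with rational couplings, solvability is $\Sigma_2$-complete. More precisely, from a program enumerating a set $E$ one can compute such a potential whose resolvent is algebraic if $E$ is finite, and hypertranscendental if $E$ is infinite.
\end{theorem}

\begin{proof}
The series $W$ is algebraic if and only if, for some $d$, the series $z^{-i}W^j$ with $0\le i,j\le d$ are linearly dependent. A decreasing chain of finite-dimensional spaces stabilises, so they are dependent if and only if the Gram determinant of their truncations vanishes at every order. By Lemma~\ref{lem:planar} each determinant can be computed to any precision, so its vanishing is a universal statement. Solvability is therefore $\Sigma_2$.

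For the converse we hide the computation in the odd modes of $X$. Build a machine with odd counter primes, an entry state $q_{\rm in}$ and a halting state $q_{\rm out}$, as follows. From $q_{\rm in}$ it checks that all counters other than $3$ are empty, and loops forever if they are not. It then searches for the value of the counter $3$ in the enumeration of $E$. On finding it, the machine empties all counters and enters $q_{\rm out}$.

Take $\gamma_0=(q_{\rm out},1)$. The component $\mathcal C(\gamma_0)$ consists of the configurations whose run halts at $\gamma_0$. So it contains $(q_{\rm in},k)$ exactly when $k=3^n$ with $n\in E$. Give $q_{\rm in}$ even labels $\ell^\pm$, and give all other states odd labels. For the potential $V(X,Y)$ of Proposition~\ref{prop:main} we obtain
\begin{equation}\label{even}
\frac{W(z)-W(-z)}2=\zeta+\frac1{\zeta^{-1}-\zeta}\sum_{n\in E}u(q_{\rm in},3^n)\left(\zeta^{\ell^+3^n}-\zeta^{\ell^-3^n}\right).
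\end{equation}
The left hand side equals $\eps zG(\eps z^2)$, where $G$ is the resolvent of $\eps X^2$. Thus $G$ is algebraic if $E$ is finite. If $E$ is infinite, $G$ is hypertranscendental by Lemma~\ref{lem:gap}.

Now introduce a distinguished matrix $X_0$, with the potential
\[
V(X,Y)+\tfrac12S^2,\qquad S=X_0-\eps X^2,
\]
and choose a rational $\eps\le\eps_0$ for which this is weakly coupled. The loop equation for $X_0$ gives $p[Sw]=0$ for every word $w$ in $X$ and $Y$. The new terms therefore drop out of the loop equations for such words, and by Lemma~\ref{lem:planar} their correlators are unchanged.

Let $W_0$ be the resolvent of $X_0$. The loop equation for $X_0$ with $w=(z-X_0)^{-1}f(X)$ rearranges to
\[
p\big[f(X)\,(z-W_0(z)-\eps X^2)\,(z-X_0)^{-1}\big]=p[f(X)] .
\]
Choosing $f=(z-W_0-\eps X^2)^{-1}$, as a series in $1/z$, gives the familiar relation $W_0(z)=G(z-W_0(z))$. The functional inverses satisfy $W_0^{-1}(x)=G^{-1}(x)+x$. Hence $W_0$ is algebraic, or hypertranscendental, exactly when $G$ is.
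\end{proof}

\begin{corollary}\label{cor}
Suppose that an algorithm takes the potentials of Theorem~\ref{thm:three} as input and terminates only on solvable ones. Then there is a solvable three-matrix model on which it never terminates.
\end{corollary}

\begin{proof}
Otherwise the solvable models would be recursively enumerable, which no $\Sigma_2$-complete set is.
\end{proof}

This applies to the procedure of \cite{K}, run at increasing level until it returns an equation $F(z,W)=0$ in which some coefficient is a non-zero number independent of the undetermined correlators. It applies equally to any extension of that procedure by symmetry, positivity or one-cut conditions.

We may also let $E$ contain every integer if ZFC set theory is inconsistent, and be empty otherwise. If ZFC is consistent, the resulting model is solvable, but by G\"odel's second incompleteness theorem this cannot be proved in ZFC.

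\section{Generic couplings and convergent integrals}

The couplings above are tuned, and the integrals are formal. We now show that neither feature is the cause of undecidability, at the cost of using more matrices.

We use complex matrices, each standing for a pair of Hermitian ones through $A=(A'+iA'')/\sqrt2$. Fix a finitely presented torsion-free group $\Gamma$ with undecidable word problem \cite{CM}. Given a word $w$ in its generators, Tietze transformations produce a presentation with generators $c_0,c_1,\ldots$ in which $c_0=w$. We may assume that its set $\mathcal R$ of relators is closed under inversion and consists of words of length three, not necessarily reduced. For a word $v$, let $v(C)$ be the result of replacing $c_a$ by a matrix $C_a$ and $c_a^{-1}$ by $C_a^\dagger$.

With three further complex matrices $M,Z_1,Z_2$, define
\begin{align}
V_{\rm I}={}&MM^\dagger+\sum_aC_aC_a^\dagger+\sum_{j=1}^2Z_j^\dagger Z_j-\sum_{v\in\mathcal R}g_v\,v(C)-\eta\,Z_1^\dagger MZ_1C_0-\xi\,Z_2^\dagger M^2Z_2M^\dagger,\\
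V_{\rm II}={}&MM^\dagger+\sum_aC_aC_a^\dagger+\sum_{j=1}^2(L_jZ_j)^\dagger L_jZ_j-g\sum_{v\in\mathcal R}v(C)+\delta\Big(\sum_a\{C_a,C_a^\dagger\}\Big)^2.
\end{align}
Here, writing $D_A=1+\delta AA^\dagger$,
\[
L_1Z=D_MZD_{C_0^\dagger}-\eta\,MZC_0,\qquad L_2Z=D_MD_{M^\dagger}ZD_M-\xi\,M^2ZM^\dagger .
\]
In $V_{\rm I}$ every interaction monomial has its own coupling. In $V_{\rm II}$ we take $\delta,g$ real and $\eta,\xi$ complex, so that the potential is self-adjoint. The distinguished matrix is $X_0=(M+M^\dagger)/\sqrt2$.

\begin{theorem}\label{thm:generic}
Consider either family on a neighbourhood of zero coupling small enough for \eqref{weak} to hold. If $w\ne1$ in $\Gamma$, the model is solvable for all couplings. If $w=1$, the solvable couplings form a set of measure zero. No algorithm can therefore distinguish these two cases. For $V_{\rm II}$ there is a non-empty open set of these couplings on which \eqref{Z} converges for every $N$, and its correlators tend to the planar solution.
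\end{theorem}

The last statement is proved in Appendix~B. For the others, Lemma~\ref{lem:planar} allows us to establish identities between correlators as formal power series in the couplings. We use two standard facts.

First, by large $N$ factorisation, a term $\Tr A\,\Tr B$ in the action enters the planar loop equations as the single-trace term $p[A]B+p[B]A$ in the potential. These equations still have a unique formal solution. Second, the functional inverse of a resolvent is $x^{-1}(1+\sum_nk_nx^n)$, where the free cumulant $k_n$ is the sum over connected planar graphs with $n$ external legs \cite{BIPZ,NS}. We write the cumulants of $M+M^\dagger$ as $2\delta_{n,2}+\kappa_n$. The model is then solvable if and only if $\kappa(x)=\sum_n\kappa_nx^n$ is algebraic.

\subsection{The group sector}

Consider the matrices $C_a$ alone, with interaction words that equal $1$ in $\Gamma$. In the loop equation for a word $v$, either two mutually inverse letters are contracted, or a letter is replaced by a word equal to it in $\Gamma$. By induction on the order and the length,
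\begin{equation}\label{select}
p[v(C)]=0\quad\text{if }v\ne1\text{ in }\Gamma .
\end{equation}

The converse is van Kampen's lemma. If $v=1$ then $v$ is freely equal to a product of conjugates of relators. This product bounds a planar graph with one vertex for each relator and nested arcs for the conjugating words. Each free cancellation joins two adjacent external legs, which preserves planarity; components that become detached are discarded. For the interaction $-\sum g_vv(C)$ with $g_v>0$, all graphs have positive weight. Hence
\begin{equation}\label{positive}
p[C_0]>0\quad\text{if }w=1\text{ and all }g_v>0 .
\end{equation}

\subsection{Independent couplings}

Integrating out $Z_1$ and $Z_2$ in $V_{\rm I}$ gives the weight
\[
\exp\sum_{n\ge1}\frac1n\left(\eta^n\Tr M^n\Tr C_0^n+\xi^n\Tr M^{2n}\Tr M^{\dagger n}\right).
\]
Every vertex involving $M$ has more letters $M$ than $M^\dagger$, so $p[M^n]=0$ for $n\ge1$. The $C_a$ are therefore unaffected by $M$, and the effective interaction for $M$ contains only powers of $M$. Such a vertex must attach all its legs to external letters $M^\dagger$. A connected graph is thus a single propagator or a single vertex, and the effective potential is $MM^\dagger-\sum_n\kappa_nM^n/n$, with
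\begin{equation}\label{kappa}
\kappa_n=\eta^np[C_0^n]+2\,\xi^{n/2}p[M^{\dagger\,n/2}] .
\end{equation}
The last term is present only for even $n$. Here $p[M^{\dagger n}]$ equals $\kappa_n$ plus products of two or more lower $\kappa_j$.

If $w\ne1$ then $w^n\ne1$ for all $n\ge1$. By \eqref{select} and \eqref{kappa} all $\kappa_n$ vanish, and $X_0$ is semicircular.

If $w=1$ then \eqref{kappa} shows that the coefficients of $\kappa/\eta$ are analytic in the couplings, with
\[
\frac{\kappa(x)}\eta\bigg|_{\eta=0}=p[C_0]\sum_{j\ge0}2^j\xi^{2^j-1}x^{2^j}.
\]
Take all $g_v=g>0$ and $\xi\ne0$. By \eqref{positive} and Lemma~\ref{lem:gap} this series is transcendental. For each $d$, some maximal minor of the coefficient matrix of the series $x^i(\kappa/\eta)^j$, $0\le i,j\le d$, is then non-zero at $\eta=0$. The corresponding minor $\Delta_d$ for $x^i\kappa^j$ differs from it by a power of $\eta$. So $\Delta_d$ is a non-zero analytic function of the couplings, even on the subspace $g_v=g$. Every solvable point is a zero of some $\Delta_d$, and these zeros form a set of measure zero.

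\subsection{Self-adjoint potentials}

Suppose first that $w=1$. Regard $\delta,g,\eta,\bar\eta,\xi,\bar\xi$ as independent complex variables. At $\delta=\bar\eta=\bar\xi=0$ the potential $V_{\rm II}$ becomes $V_{\rm I}$ with $g_v=g$. The minors $\Delta_d$ are therefore non-zero analytic functions for $V_{\rm II}$ as well. The self-adjoint couplings are a real form of this complex space, so $\Delta_d$ restricts to a non-zero real-analytic function on them. Its zeros again have measure zero.

Now suppose that $w\ne1$. Put $\phi_A=D_A^{-1}A=AD_{A^\dagger}^{-1}$. With $Z'=D_{M^\dagger}Z$ we have
\begin{equation}\label{L}
L_1Z=D_M\big(Z-\eta\,\phi_MZ\phi_{C_0}\big)D_{C_0^\dagger},\qquad L_2Z=D_M\big(Z'-\xi\,\phi_M^2Z'\phi_M^\dagger\big)D_M .
\end{equation}
Integrating out $Z_1$ and $Z_2$ adds $8\log D_M+2\log D_{C_0}$ to the potential, and produces the weight
\begin{equation}\label{double}
\exp\,2\,\mathrm{Re}\sum_{n\ge1}\frac1n\left(\eta^n\Tr\phi_M^n\Tr\phi_{C_0}^n+\xi^n\Tr\phi_M^{2n}\Tr\phi_M^{\dagger n}\right).
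\end{equation}
In the model with \eqref{double} omitted, each trace in \eqref{double} has zero planar expectation. For $\phi_M$ this follows from the phase symmetry of $M$. For $\phi_{C_0}^n$ it follows from \eqref{select}, since every word in its expansion equals $w^n$ in $\Gamma$. The solution of that model thus solves the full loop equations, and by uniqueness it is the planar solution.

So $M$ is governed by the potential $MM^\dagger+8\log D_M$. The loop equations for the words $(MM^\dagger)^n$ give a quadratic equation for the resolvent $G$ of $MM^\dagger$,
\[
xG^2=xG-1+\frac{8\delta}{1+\delta x}\big(xG-p[D_M^{-1}]\big).
\]
Incoming and outgoing edges alternate around every vertex, so the boundary of each face is consistently oriented. The external legs of a connected planar graph must then alternate between $M$ and $M^\dagger$. Let $a_n$ be the sum of these graphs with $2n$ legs, starting with $M$. The symmetric distribution with even moments $p[(MM^\dagger)^n]$ has free cumulants $k_{2n}=a_n$, while $M+M^\dagger$ has $k_{2n}=2a_n$ and no odd cumulants. This is the usual relation for $R$-diagonal elements \cite{NS}. The first distribution has the algebraic resolvent $zG(z^2)$. Hence $\sum a_nx^{2n}$ is algebraic, and so is $\kappa(x)$. Together with Appendix~B this proves Theorem~\ref{thm:generic}.\qed

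\section{Discussion}

We have shown that the existence of an algebraic spectral curve cannot be decided from the potential. This is so for two matrices arbitrarily close to the Gaussian point, where every moment can be computed to any accuracy. For three matrices, no algorithmic list of sufficient conditions exhausts the solvable models. The natural aims for a theory of solvability are therefore sufficient conditions, such as the closure of the loop equations in \cite{K}, and classifications within restricted classes.

Several questions remain. Our two-matrix potentials have very high degree, and we do not know the least degree at which undecidability sets in. We also do not know whether solvability is already $\Sigma_2$-complete for two matrices, or whether Theorem~\ref{thm:two} holds for convex potentials.

Finally, closure of the loop equations at a finite level is a recursively enumerable property, and by Corollary~\ref{cor} it is strictly stronger than solvability. Our results do not settle whether closure itself is decidable, or equivalently whether the level at which it occurs has a computable bound.

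\appendix

\section{Lacunary series}

Gap theorems for differentially algebraic series are classical; see \cite{LR}. The version we need follows from the $S$-unit theorem \cite{Evertse,vdPS}, which we use in this form. Let $S$ be a finite set of primes and let $n\ge2$. There is a constant $B\ge1$ with the following property. If at most $n$ non-zero integers with all prime factors in $S$ sum to zero, and no proper non-empty subsum vanishes, then the ratio of any two of them is at most $B$ in modulus.

\begin{lemma}\label{lem:gap}
Let $f=\sum_{m\ge1}f_m\zeta^m$ have infinitely many non-zero terms, and suppose that their exponents have all prime factors in a finite set $S$. Then $f$ is hypertranscendental.
\end{lemma}

\begin{proof}
Put $\Theta=\zeta\,\rmd/\rmd\zeta$ and suppose that $P(\zeta;f,\Theta f,\ldots)=0$ for a non-zero polynomial $P$. Let $J$ be its degree in $\zeta$, and $d\ge1$ its total degree in the other variables. Choose $j$ such that the coefficient of $\zeta^j$ has a non-zero part of degree $d$. Write this part as $\sum b_{i_1\ldots i_d}\Theta^{i_1}f\cdots\Theta^{i_d}f$ with $b$ symmetric. Then $b(m_1,\ldots,m_d)=\sum b_{i_1\ldots i_d}m_1^{i_1}\cdots m_d^{i_d}$ is a non-zero polynomial.

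Enlarge $S$ to contain all primes up to $J$, and take $B$ for $n=2d+1$. Since $f$ has infinitely many exponents, we can choose among them, one at a time, $m_1>BJ$ and $m_{i+1}>Bm_i$ such that $b(m_1,\ldots,m_d)\ne0$.

Any contribution to the coefficient of $\zeta^{j+m_1+\dots+m_d}$ in $P(\zeta;f,\ldots)$ comes from a relation
\[
(j-j')+m_1+\dots+m_d-m_1'-\dots-m'_{d'}=0,
\]
where $0\le j'\le J$, $d'\le d$, and the $m_i'$ are exponents of $f$. Omit the first term if it is zero, and split the sum into minimal vanishing subsums. By the choice of the $m_i$, no subsum contains two of them, or one of them together with $j-j'$. Each $m_i$ needs at least one $m'$ in its subsum. It follows that $d'=d$, that the $m_i'$ are a permutation of the $m_i$, and that $j'=j$. The coefficient is therefore $d!\,b(m_1,\ldots,m_d)f_{m_1}\cdots f_{m_d}\ne0$, a contradiction.
\end{proof}

\section{Large $N$ limit of the convergent models}

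We prove the last statement of Theorem~\ref{thm:generic}. Let $\mathbf X=(X_1,\ldots,X_n)$ denote the Hermitian components of $M$ and the $C_a$. For a direction $H=(H_i)$ put $\|H\|_2^2=\sum\Tr H_i^2$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. Constants $c$ are independent of $N$ and $\mathbf X$. We take $\delta>0$ small, and then $|g|,|\eta|,|\xi|$ smaller than a suitable power of $\delta$. This defines an open set of couplings.

The matrices $D_A^{-1}$, $D_{A^\dagger}^{-1}$ and $-i\sqrt\delta\,\phi_A$ are blocks of
\[
\big(1+i\sqrt\delta\,\hat A\big)^{-1},\qquad\hat A=\begin{pmatrix}0&A\\A^\dagger&0\end{pmatrix},
\]
which has norm at most $1$. So $\|\phi_A\|\le\delta^{-1/2}$, and the derivatives along $H$ satisfy $\|\phi_A'\|_2\le c\|H\|_2$ and $\|\phi_A''\|_1\le c\|H\|_2^2$. By \eqref{L}, the operators $L_j$ are inverted for every $\mathbf X$ by a Neumann series, and $\|Z\|\le2\|L_jZ\|$. In the variables $G_j=L_jZ_j$ the measure factorises. The $G_j$ are independent complex Gaussian matrices, and $\mathbf X$ has the weight $e^{-N\mathcal S(\mathbf X)}$ found in Section~6.3.

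We bound the second derivative of $\mathcal S$ along $H$ term by term.
\begin{itemize}
\item The quadratic term gives $\|H\|_2^2$.
\item Each $\Tr\log D_A=\mathrm{Re}\Tr\log(1+i\sqrt\delta\hat A)$ gives at most $c\delta\|H\|_2^2$ in modulus.
\item The quartic term is $\delta\Tr(\sum X_i^2)^2$, summed over the components of the $C_a$. It gives at least $4\delta\sigma^2$, where $\sigma^2=\sum_{i,j}\|X_iH_j\|_2^2$ over the same components. The cubic terms give at most $c|g|\sigma\|H\|_2$ in modulus. Together they give at least $-c\,g^2\delta^{-1}\|H\|_2^2$.
\item The $k$th term in the exponent of \eqref{double}, divided by $N$, gives at most $(c\,\delta^{-3/2}(|\eta|+|\xi|))^k\|H\|_2^2$ in modulus. Here we use $|\Tr AB|\le\sqrt N\|A\|\|B\|_2$ when both traces are differentiated.
\end{itemize}
Hence $\mathcal S''\ge\frac12\|H\|_2^2$ everywhere, and \eqref{Z} converges.

By the Bakry--\'Emery criterion, $(\mathbf X,G_1,G_2)$ satisfies the Poincar\'e inequality with constant $2/N$, together with the corresponding Gaussian concentration bound \cite{AGZ}. Since $\nabla\mathcal S(0)=0$, integration by parts gives $\langle\|\mathbf X\|_2^2\rangle\le2nN$. By unitary invariance $\langle X_i\rangle$ is a scalar, which is therefore at most $\sqrt{2n}$ in modulus. Apply concentration to $v^\dagger X_iv$, for $v$ in a $\frac14$-net of the unit sphere with at most $9^{2N}$ points. This gives
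\[
\mathbb P\big(\|X_i\|>R+s\big)\le e^{-cNs^2},\qquad s\ge0,
\]
with $R\ge8$ depending only on $n$. After increasing $R$, the same holds for the Hermitian components of the $G_j$ and of the $Z_j$.

All polynomial moments are thus finite, so the finite $N$ loop equations hold, and every limit point of the correlators satisfies $|p[v]|\le R^{|v|}$. Differentiating the Neumann series shows that the derivative of $Z_j$ with respect to $(\mathbf X,G_j)$ is bounded by $c(1+\|G_j\|)$ in the norm $\|\cdot\|_2$. The Poincar\'e inequality then gives variance $\mathcal O(N^{-2})$ for the normalised trace of any word. Every limit point therefore solves \eqref{loop}. Since $R$ does not depend on the couplings, we may take them small enough for the last part of Lemma~\ref{lem:planar} to apply. The limit then exists and equals the planar solution.\qed

\begin{thebibliography}{99}
\bibitem{Eynard} B.~Eynard, \emph{Large $N$ expansion of the 2-matrix model}, JHEP \textbf{01} (2003) 051.
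\bibitem{COT} S.~M.~Carroll, M.~E.~Ortiz and W.~Taylor, \emph{A geometric approach to free variable loop equations in discretized theories of 2D gravity}, Nucl.\ Phys.\ B \textbf{468} (1996) 383.
\bibitem{EB} B.~Eynard and G.~Bonnet, \emph{The Potts-$q$ random matrix model: loop equations, critical exponents, and rational case}, Phys.\ Lett.\ B \textbf{463} (1999) 273.
\bibitem{BBM} O.~Bernardi and M.~Bousquet-M\'elou, \emph{Counting colored planar maps: algebraicity results}, J.\ Combin.\ Theory B \textbf{101} (2011) 315, arXiv:0909.1695.
\bibitem{K} A.~Kulanthaivelu, \emph{Loop equations for multi-matrix models}, arXiv:2609.25095.
\bibitem{Kostov} I.~K.~Kostov, \emph{$O(n)$ vector model on a planar random lattice: spectrum of anomalous dimensions}, Mod.\ Phys.\ Lett.\ A \textbf{4} (1989) 217.
\bibitem{BEO} G.~Borot, B.~Eynard and N.~Orantin, \emph{Abstract loop equations, topological recursion and new applications}, Commun.\ Number Theory Phys.\ \textbf{9} (2015) 51.
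\bibitem{Minsky} M.~L.~Minsky, \emph{Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.
\bibitem{Conway} J.~H.~Conway, \emph{Unpredictable iterations}, in Proceedings of the 1972 Number Theory Conference, University of Colorado, Boulder, p.~49.
\bibitem{Jancar} P.~Jan\v{c}ar, \emph{Undecidability of bisimilarity for Petri nets and some related problems}, Theoret.\ Comput.\ Sci.\ \textbf{148} (1995) 281.
\bibitem{CPW} T.~S.~Cubitt, D.~P\'erez-Garc\'ia and M.~M.~Wolf, \emph{Undecidability of the spectral gap}, Nature \textbf{528} (2015) 207.
\bibitem{Tachikawa} Y.~Tachikawa, \emph{Undecidable problems in quantum field theory}, arXiv:2203.16689.
\bibitem{Mir} S.~A.~Mir, F.~Marino, A.~Shabir, L.~M.~Krauss and M.~Faizal, \emph{Undecidability in spacetime geometry via the AdS/CFT correspondence}, arXiv:2601.22761.
\bibitem{Holant} \emph{Tractability of planar counting problems is undecidable on small domains}, arXiv:2612.20631.
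\bibitem{GMS} A.~Guionnet and \'E.~Maurel-Segala, \emph{Combinatorial aspects of matrix models}, ALEA \textbf{1} (2006) 241, arXiv:math/0503064.
\bibitem{Rubel} L.~A.~Rubel, \emph{A survey of transcendentally transcendental functions}, Amer.\ Math.\ Monthly \textbf{96} (1989) 777.
\bibitem{Soare} R.~I.~Soare, \emph{Recursively Enumerable Sets and Degrees}, Springer, 1987.
\bibitem{CM} D.~J.~Collins and C.~F.~Miller III, \emph{The word problem in groups of cohomological dimension 2}, in Groups St Andrews 1997 in Bath I, Cambridge University Press, 1999, p.~211.
\bibitem{BIPZ} E.~Br\'ezin, C.~Itzykson, G.~Parisi and J.-B.~Zuber, \emph{Planar diagrams}, Commun.\ Math.\ Phys.\ \textbf{59} (1978) 35.
\bibitem{NS} A.~Nica and R.~Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.
\bibitem{LR} L.~Lipshitz and L.~A.~Rubel, \emph{A gap theorem for power series solutions of algebraic differential equations}, Amer.\ J.\ Math.\ \textbf{108} (1986) 1193.
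\bibitem{Evertse} J.-H.~Evertse, \emph{On sums of $S$-units and linear recurrences}, Compositio Math.\ \textbf{53} (1984) 225.
\bibitem{vdPS} A.~J.~van der Poorten and H.~P.~Schlickewei, \emph{Additive relations in fields}, J.\ Austral.\ Math.\ Soc.\ A \textbf{51} (1991) 154.
\bibitem{AGZ} G.~W.~Anderson, A.~Guionnet and O.~Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010, Sections 2.3 and 4.4.
\end{thebibliography}

\end{document}
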